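# The Minimum Energy of Massive Random Access via Noisy Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A central node must identify $d$ active devices among $n$ from the Boolean OR of their binary signatures, observed through bit flips of probability $q$. Each signature has length $t$ and at most $\rho t$ ones. Inan, Kairouz and Özgür bounded the least $t$ that permits error probability $\varepsilon$. For fixed $q>0$, the ratio of their bounds diverges as $\rho d\to0$. We determine this length up to a factor $1+o(1)$, over all designs and decoders, when $\rho d\to0$ and $d=o(n)$. For fixed $q\in(0,1/2)$ the result holds for every $\varepsilon\le1/2$, however small, and it rules out the $\log(1/\rho d)$ saving that is available without noise. The same formula covers vanishing noise, provided that the energy per device it predicts tends to infinity. It then holds for every $\varepsilon\le 1/2$ if $q\ge(\rho d)^2$, and for smaller $q$ if $\varepsilon\ge(\rho d)^{o(d)}$ and the predicted length is $o(n)$.

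## I. INTRODUCTION

In a large network of battery-powered sensors, few devices wake up at any one time, and each has little energy with which to announce itself. On-off signalling with energy detection suits such a network because it needs no channel estimates. The receiver sees a noisy OR of the active signatures, so finding the active devices is a noisy non-adaptive group testing problem. A power constraint limits the fraction $\rho$ of tests in which an item takes part.

Inan, Kairouz and Özgür [1] introduced this model and focused on $\rho=o(1/d)$. They proved the lower bound
$$t\ge\frac{(1-\varepsilon)d\log(n/d)-1}{\rho d\log(e/\rho d)}$$
and showed that a length of order $\log n/(\rho\log(1/\rho d))$ suffices without noise. For fixed $q>0$, their main achievability result [1, Theorem 3] needs a length of order $\log n/\rho$. They left the gap open.

We close the gap, including the leading constant. For fixed $q\in(0,1/2)$, any $d=o(n)$, any $\rho=o(1/d)$ and any $\varepsilon\le1/2$, the minimum energy $\rho t$ is asymptotic to
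$$\inf_{0<s\le1/2}\ \frac{s\log n+(1-s)\log(d/\varepsilon)}{-\log\big(q^s(1-q)^{1-s}+q^{1-s}(1-q)^s\big)}.$$
Our main theorem also lets $q$ vary with $n$, under the conditions given in the abstract. When $q$ and $\rho d$ vanish together, noise competes with interference from other devices, and the answer passes through several phases between the noisy and noiseless cases.

Section II defines the model and Section III states the main results. Section IV treats decoding, and Section V lists what remains open. The proofs are in the Appendices.

### A. Related work

Gandikota et al. [2] and Gebhard et al. [3] studied group testing with at most $w$ tests per item. For noiseless tests, $d=n^\alpha$ and $w\le(\log n)^{1-\Omega(1)}$, the bounds in [3] match within a factor $e$. Our formula agrees with them at $q=0$, and we claim no improvement there. With noise, [2] gives a lower bound on the error probability of the form $d(q/(1-q))^w$, which does not capture the dependence on $n$.

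For fixed noise, $d=n^\alpha$ and density $\Theta(1/d)$, Chen and Scarlett [4] and Coja-Oghlan et al. [5] found the exact thresholds of particular random designs. Hintze et al. [6] solved the unconstrained problem when $d$ is linear in $n$. These works do not treat vanishing $\rho d$ or vanishing noise. For $d=1$, the formula above has the form of Gallager's reliability function for energy-limited channels [7].

We use several known ideas. Gallager's refinement of the union bound [8] and exponential tilting [9] come from channel coding. Correlation inequalities and the separate treatment of large tests appear in the noiseless converses of [3], [10], [11]. We also use the size-bias approach to concentration [12], and we group signatures by a common prefix as in the Singleton bound.

## II. SYSTEM MODEL

Device $j\in[n]$ has a signature $M_j\subseteq[t]$ with $|M_j|\le\rho t$. We call the elements of $[t]$ slots and write $M_T=\bigcup_{j\in T}M_j$. The active set $S$ is uniform among the $d$-subsets of $[n]$. The receiver observes $\hat Y$, the indicator vector of $M_S$ with each entry flipped independently with probability $q\in[0,1/2)$, and outputs $\hat S$.

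Let $t^*$ be the least $t$ for which some design and decoder have $\Pr[\hat S\ne S]\le\varepsilon$. Randomization does not reduce $t^*$, since we may fix its best realization. Appending unused slots makes every $t\ge t^*$ feasible.

Logarithms are natural, and $f\sim g$ means $f/g\to1$. We write
$$\lambda=\rho d,\quad \Lambda=\log\frac1\lambda,\quad \Gamma=\log\frac1\rho,\quad L=\log\frac{1-q}{q},\quad \mu=\min\{\Lambda,L/2\},$$
$$A=\log n,\qquad B=\log d,\qquad E=\log(d/\varepsilon).$$
Thus $\Gamma=\Lambda+B$. If $q=0$, then $L=\infty$ and we read $L\cdot0$ as $0$. Finally, let
$$\beta(s)=q^s(1-q)^{1-s}+q^{1-s}(1-q)^s,$$
$$\phi_0(s)=-\log\beta(s),\qquad \phi(s)=-\log\big(\lambda+(1-\lambda)\beta(s)\big).$$

## III. MAIN RESULTS

Our first result is a finite-length lower bound for arbitrary designs. It concerns the confusion of an active device with an inactive one. The two share $k$ slots, another $v$ slots of each are covered by other active devices, and noise obscures the remaining $u$ slots. Define
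$$h(u,\theta)=\sum_{i=0}^u\binom ui\min\{q^i(1-q)^{u-i},\ \theta q^{u-i}(1-q)^i\}.$$

**Theorem 1:** Consider a scheme of length $t$ with signature weights at most $w\ge1$ and error probability at most $\varepsilon\in(0,1/2]$. Write $w=k+v+u$ with nonnegative integers $k,v,u$, and let $\theta>0$. Put
$$N=\sum_{i\le k}\binom ti,\qquad \delta=\frac{(\varepsilon/d)^{2/d}}{2e},\qquad \pi=\Big(1+\frac{8t}{\delta dv}\Big)^{-v},$$
$$b=1+\frac{8vw}{\delta}\log\frac{d^2w}{\varepsilon},\qquad H=\pi h(u,\theta),\qquad x=\frac{nH}{\theta N},$$
where $\pi=1$ if $v=0$. Let $C=10^6$. Suppose that $n\ge C\max\{d,N\}$, and that $n\ge Ct$ if $v\ge1$. Then
$$\min\Big\{x,\ \frac{dH\min\{1,x\}}{b\log(e/\varepsilon)}\Big\}\le C\varepsilon. \tag{1}$$

We have not optimized $C$. Together with two elementary bounds, Theorem 1 is strong enough to determine $t^*$ to first order. Define
$$W=\max\left\{\frac{\log(n/d)}{\log(1/\rho d)},\ \inf_{0<s\le\frac12}\left[\frac{(1-s)\log(d/\varepsilon)}{\phi(s)}+\max\Big\{\frac{s}{\phi(s)},\frac1{\log(1/\rho)}\Big\}\log n\right]\right\}. \tag{2}$$

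**Theorem 2 (main result):** Let $n\to\infty$, and let $d$, $\rho$, $\varepsilon\in(0,1/2]$ and $q\in[0,1/2)$ depend on $n$, with $d=o(n)$, $\rho d\to0$ and $W\to\infty$. Then $t^*\le(1+o(1))W/\rho$. Suppose also that one of the following holds:

(a) $q\ge(\rho d)^2$;

(b) $\log(1/\varepsilon)=o\big(d\log(1/\rho d)\big)$ and $W/\rho=o(n)$.

Then
$$t^*=(1+o(1))\,W/\rho.$$

The condition on $\varepsilon$ in (b) holds for every fixed $\varepsilon$, and for $\varepsilon\ge n^{-O(1)}$ when $d\ge\log n$. Some restriction is necessary at very low noise. For $q=0$, private slots give zero error with $t=\max\{n,\lceil1/\rho\rceil\}$, whereas $W$ diverges as $\varepsilon\to0$.

In the noisy setting of [1], condition (a) and $W\to\infty$ hold automatically.

**Corollary 1:** If $q<1/2$ is bounded away from $0$, $d=o(n)$, $\rho d\to0$ and $0<\varepsilon\le1/2$, then
$$\rho t^*\sim W_0:=\inf_{0<s\le1/2}\frac{sA+(1-s)E}{\phi_0(s)}.$$
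In particular, $t^*=\Theta(\log(n/\varepsilon)/\rho)$ for fixed $q$.

So for fixed noise, lowering the density within $\rho=o(1/d)$ saves no energy to first order. The factor $\log(1/\rho d)$ left open by [1, Theorem 1] cannot be gained.

When $q\to0$, we show that $W\sim W_1:=\max\{(A-B)/\Lambda,\ V\}$, where
$$V=\frac{E}{2\mu}+\frac{\min\{A,E\}}{\min\{2\mu,\Gamma\}}+\frac{(A-E)^+}{\min\{L,\Gamma\}}. \tag{3}$$
For fixed $\varepsilon$ this simplifies as follows.

**Corollary 2:** Fix $\varepsilon\in(0,1/2]$, and let $q\to0$, $d=o(n)$ and $\rho d\to0$. Put
$$W_2=\max\left\{\frac{\log(n/d)}{\log(1/\rho d)},\ \ \frac{\log(n/d)}{\log(1/q)}+\frac{\log d}{\log(1/\rho d)},\ \ \frac{\log(nd)}{\log(1/q)}\right\}.$$
If $W_2\to\infty$, and either $q\ge(\rho d)^2$ or $W_2/\rho=o(n)$, then $\rho t^*\sim W_2$.

The first term is the counting bound of [1]. In the second, other devices hide an active device while noise imitates an inactive one. In the third, noise does both. All three phases occur. For example, take $d\sim n^{0.4}$, $\rho d=n^{-o(1)}$ and $q=(\rho d)^\gamma$. The third term dominates for $\gamma<2$, the second for $2<\gamma<3$, and the first for $\gamma>3$.

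## IV. DECODING

In the *block design*, the frame has $w$ blocks of $\lceil1/\rho\rceil$ slots. Every device chooses one slot in each block, uniformly and independently, so the power constraint holds. The *score* of a device is the number of its slots in which $\hat Y$ equals one. The decoders of [1], [13] compare scores with a threshold. We output the $d$ devices of highest score, which takes $O(nw)$ time.

**Theorem 3:** Let $0<q<1/2$, $\rho\le1/d$ and $0<s\le1/2$. Suppose that the integer $w$ satisfies
$$w\ge\frac{s\log n+(1-s)\log(d/\varepsilon)}{\phi_0(s)-s\log\big(1-\lambda+\lambda\beta(s-1)/\beta(s)\big)} \tag{4}$$
and that the denominator is positive. Then the block design with $t=w\lceil1/\rho\rceil$ and the highest-score decoder has average error probability at most $\varepsilon$.

This decoder attains the optimum in Corollary 1. The bound is also useful at finite length. Take $n=2^{30}$, $d=100$, $\varepsilon=0.01$ and $q=0.1$, as in [1, Fig. 1]. For $\rho=10^{-4}$, the choice $s=0.4$ shows that weight $30$ suffices, while [1, Theorem 3] requires weight above $54$ for every $\rho$.

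For $q\to0$ we use minimum-distance decoding, and we make no claim of computational efficiency.

## V. CONCLUSION

We have found the minimum signature length to first order in the low-power regime, under the assumptions of Theorem 2. These assumptions exclude bounded energy $W$. They also exclude $q<(\rho d)^2$ combined with extremely small $\varepsilon$ or with lengths of order $n$ or more, a range that reaches zero-error group testing. It remains open whether an efficient decoder attains the optimum in all the low-noise phases.

## APPENDIX A
## THE PROOF OF THEOREM 1

We use Harris's inequality [14]: increasing functions of independent binary variables have nonnegative covariance. For a finite vector $g$ with entries in $[0,1]$, put
$$\Psi(g)=\sum_jg_j\min\Big\{1,\sum_{i\ne j}g_i\Big\}.$$

**Lemma 1:** (i) $\sum_jg_j-\max_jg_j\ge\Psi(g)/2$.

(ii) If the $g_j$ are increasing functions of independent binary variables, then $\mathbb E\Psi(g)\ge\Psi(\mathbb Eg)/3$.

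*Proof:* The term of $\Psi$ belonging to a largest entry is at most $\sum g_j-\max g_j$. So is the sum of the other terms. This proves (i).

For (ii), let $\Sigma=\sum g_j$, $\gamma_j=\mathbb Eg_j$ and $\gamma=\sum\gamma_j$. We have $\Psi\ge\Sigma\min\{1,(\Sigma-1)^+\}\ge(\Sigma-1)^+$. Hence $\min\{1,\Sigma-g_j\}\ge\Sigma-g_j-\Psi$, and Harris's inequality gives
$$\mathbb E\Psi\ge\sum_j\gamma_j\,\mathbb E\min\{1,\Sigma-g_j\}\ge\sum_j\gamma_j(\gamma-\gamma_j-\mathbb E\Psi).$$
Thus $\mathbb E\Psi\ge\sum_j\gamma_j(\gamma-\gamma_j)/(1+\gamma)$. Since $1+\gamma\le2+(\gamma-\gamma_j)$, we have $(\gamma-\gamma_j)/(1+\gamma)\ge\min\{1,\gamma-\gamma_j\}/3$. ∎

Write $h=h(u,\theta)\le1$. We may assume $h>0$, since otherwise $x=0$. For $q=0$ this forces $u=0$. The function $h(\cdot,\theta)$ is non-increasing, because summing out a coordinate can only increase a sum of minima.

Let $M_j'$ consist of the first $k$ slots of $M_j$ and $M_j''$ of the next $v$, taking fewer if $M_j$ runs out. At most $u$ slots remain. We will define a weighted count $K$ of ambiguous active devices, and bound its expectation on the error event from both sides.

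*Step 1: Separating targets from interferers.* Suppose $v\ge1$, and let $r_a$ be the number of devices using slot $a$. Since $\sum_j\sum_{a\in M_j}1/r_a\le t$, at least $n/2$ devices satisfy
$$\sum_{a\in M_j}1/r_a\le2t/n. \tag{5}$$
Put each device in a set $I$ independently with probability $1/2$. We have $\Pr[\mathrm{Bin}(r-1,1/2)<r/4]\le8/r$, trivially for $r\le8$ and by Chebyshev's inequality otherwise. Let $j$ satisfy (5). With probability at least $\frac12(1-16t/n)\ge\frac14$, we have $j\notin I$ and every $a\in M_j$ has at least $r_a/4$ users in $I$. Fix $I$ so that the set $J$ of such devices has $|J|\ge n/8$.

Let $X_1,\dots,X_n$ be a uniform ordering of the devices, with $S=\{X_1,\dots,X_d\}$. Independently draw $\ell\sim\mathrm{Bin}(n,p)$, where $p=\delta d/n$. Then $G=I\cap\{X_1,\dots,X_\ell\}$ contains each member of $I$ independently with probability $p$.

Put $\kappa=\log(d^2w/\varepsilon)$. Call a slot *heavy* if $r_a>4\kappa/p$, and *light* otherwise. Let $\mathcal G$ be the event that $\ell\le d/2$ and all heavy slots of $M_J$ lie in $M_G$. By Chernoff's bound, $\Pr[\ell>d/2]\le(2e\delta)^{d/2}=\varepsilon/d$. There are at most $nwp/(4\kappa)\le dw$ heavy slots, and each one in $M_J$ is missed with probability at most $e^{-\kappa}$. Hence $\Pr[\mathcal G^c]\le2\varepsilon/d$.

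For $j\in J$, let $\mathcal A_j$ be the event that all light slots of $M_j''$ lie in $M_G$. Harris's inequality, the bound $1-e^{-y}\ge(1+1/y)^{-1}$, the AM–GM inequality and (5) give
$$\Pr[\mathcal A_j]\ge\prod_{a\in M''_j}\Big(1+\frac4{pr_a}\Big)^{-1}\ge\pi.$$
So $\xi_j=\pi1_{\mathcal A_j}/\Pr[\mathcal A_j]$ lies in $[0,1]$, increases with $G$, and has mean $\pi$. Put $\xi_j=0$ for $j\notin J$.

If $v=0$, we use the same ordering with $J=[n]$, $I=G=\emptyset$, $\ell=0$ and $\xi_j=1$, and we let $\mathcal G$ be the sure event.

*Step 2: The count.* Let $P_Q$ be the law of $\hat Y$ when the noiseless output has support $Q$. For $|T|=d-1$ and $j\notin T$, put
$$U=M_j\setminus(M_j'\cup M_T),\qquad R_j=P_{M_T\cup M_j}/P_{M_T\cup M'_j}.$$
The ratio $R_j$ is an increasing function of the outputs in $U$ alone. If $\mathcal G$ holds, $G\subseteq T$ and $\xi_j>0$, then $M_j''\subseteq M_T$, so $|U|\le u$. In that case set
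$$a(T,j)=\xi_j\,\frac{h}{h(|U|,\theta)}\min\{1,\theta/R_j(\hat Y)\}\in[0,1].$$
Its mean under $P_{M_T\cup M_j}$ is $\xi_jh$. In all other cases set $a(T,j)=0$. With $d_1=\lceil d/2\rceil$, define
$$K=\sum_{d/2<i\le d}a(S\setminus\{X_i\},X_i),\qquad F=\frac{d_1h}{n-d}\sum_j\xi_j.$$
The mean of $F$ is $\bar F=d_1|J|H/(n-d)\ge dH/16$.

*Step 3: Upper bound.* Given the ordering and $\ell$, the terms of $K$ depend on disjoint sets of slots, so they are independent. Given $\ell$ and $X_1,\dots,X_\ell$, on $\mathcal G$, the devices appearing in $K$ are sampled without replacement from at least $n-d$ devices. Convexity and Maclaurin's inequality therefore give, for $\alpha>0$,
$$\mathbb Ee^{\alpha K}\le\mathbb E\prod_{d/2<i\le d}\big(1+1_{\mathcal G}(e^\alpha-1)h\xi_{X_i}\big)\le\mathbb Ee^{(e^\alpha-1)F}. \tag{6}$$

We claim that $\log\mathbb Ee^{\tau F}\le\tau e^{\tau b}\bar F$ for $\tau\ge0$. This is clear for $v=0$, where $F$ is constant. For $v\ge1$, adding $v$ devices to $G$ covers at most $vw$ new light slots. It thus increases $F$ by at most $(2d/n)\,vw\,(4\kappa/p)\le b$.

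The event $\mathcal A_j$ is a union of events $\{G\supseteq I_i\}$, $i=1,2,\dots$, with $|I_i|\le v$. Partition it according to the first $i$ that occurs. Given $G\supseteq I_i$, the set $G$ has the product law of $G\cup I_i$, and the failure of all earlier events is a decreasing event. Harris's inequality then yields $\mathbb E[e^{\tau F}\mid\mathcal A_j]\le e^{\tau b}\mathbb Ee^{\tau F}$. Summing over $j$ gives $\mathbb E[Fe^{\tau F}]\le\bar Fe^{\tau b}\mathbb Ee^{\tau F}$, and integration in $\tau$ proves the claim.

Take $\alpha=1/(10b)$. By (6) and the claim, $\log\mathbb Ee^{\alpha K}\le1.2\alpha\bar F$. Write "err" for $\{\hat S\ne S\}$. Jensen's inequality gives $\Pr[\mathrm{err}]\,e^{\alpha\mathbb E[K\mid\mathrm{err}]}\le\mathbb Ee^{\alpha K}$. Since $y\log(e/y)$ increases on $(0,1]$,
$$\mathbb E[K1_{\rm err}]\le1.2\varepsilon\bar F+10b\varepsilon\log(e/\varepsilon). \tag{7}$$

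*Step 4: Lower bound.* Let $T=\{X_1,\dots,X_{d-1}\}$. By symmetry, $\mathbb E[K1_{\rm err}]=d_1\mathbb E[a(T,X_d)1_{\rm err}]$. Given $\ell$ and $X_1,\dots,X_{d-1}$, which determine whether $\mathcal G$ holds, $X_d$ is uniform outside $T$.

Partition $J$ into at most $N$ classes according to $M_j'$. Within a class $c$, the product law $Q_c=P_{M_T\cup M_j'}$ does not depend on $j$. On $\mathcal G$, for $j\in c\setminus T$, we have the following identity between functions of the output:
$$P_{M_T\cup M_j}\,a(T,j)=\theta Q_c\,g_j,\qquad g_j=\xi_j\frac{h}{h(|U|,\theta)}\min\{1,R_j/\theta\}.$$
Here $g_j=0$ if $\xi_j=0$. Each $g_j$ lies in $[0,1]$, is increasing, and has $Q_c$-mean $\gamma_j=\xi_jh/\theta$. For each output, the decoder is correct for at most one $j$. Therefore
$$\mathbb E[K1_{\rm err}]\ge\frac{d_1\theta}{n-d+1}\,\mathbb E\Big[1_{\mathcal G}\sum_c\mathbb E_{Q_c}\Big(\sum_{j\in c\setminus T}g_j-\max_{j\in c\setminus T}g_j\Big)\Big]. \tag{8}$$
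The sum over $c$ is at least $\sum_{j\in J\setminus T}\gamma_j-N$. By Lemma 1 it is also at least $\frac16\sum_c\Psi((\gamma_j)_{j\in c\setminus T})$.

Given $(\ell,G)$, the members of $J$ are exchangeable, so each lies in $T$ with probability at most $d/|J|\le0.01$. Also,
$$\min\Big\{1,\sum_{i\in c\setminus T,\,i\ne j}\gamma_i\Big\}\ge\frac{\sum_{i\in c\setminus T,\,i\ne j}\gamma_i}{\max\{1,\sum_{i\in c,\,i\ne j}\gamma_i\}}.$$
After averaging over $T$, the two lower bounds thus become
$$0.99\sum_{j\in J}\gamma_j-N\qquad\text{and}\qquad\frac{0.98}6\sum_c\Psi((\gamma_j)_{j\in c}).$$
Both are at most $n/\theta$, so dropping $1_{\mathcal G}$ in (8) costs at most $4\varepsilon$.

The $\gamma_j$ increase with $G$ and have mean $H/\theta$. At least half of $J$ lies in classes of size at least $|J|/(2N)\ge2$, and such classes have $|c|-1\ge n/(32N)$. A second use of Lemma 1(ii) gives
$$\mathbb E\sum_c\Psi((\gamma_j)_{j\in c})\ge\frac{|J|H}{6\theta}\min\{1,x/32\}.$$
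Combining these estimates with (7) and (8),
$$\bar F\max\Big\{0.98-\frac8x,\ \frac{\min\{1,x/32\}}{40}\Big\}\le1.2\varepsilon\bar F+14b\varepsilon\log(e/\varepsilon).$$

If $x\le C\varepsilon$, then (1) holds. If $x\ge32$, we get $0.13\bar F\le14b\varepsilon\log(e/\varepsilon)$. If $C\varepsilon<x<32$, we get $\bar Fx/2560\le14b\varepsilon\log(e/\varepsilon)$. Since $\bar F\ge dH/16$, each of these implies (1). ∎

## APPENDIX B
## THE PROOF OF THEOREM 2 AND ITS COROLLARIES

It suffices to find, within any subsequence, a further subsequence on which the claims hold. We therefore pass to subsequences freely. In particular, we may assume that $q$ is bounded away from $0$ or that $q\to0$.

### A. Two elementary bounds

Let $D=(1-2q)L$.

**Lemma 2:** If $d=o(n)$, $\lambda\to0$, $\varepsilon\le1/2$ and $(A-B)/\min\{\Lambda,D\}\to\infty$, then
$$\rho t^*\ge(1-o(1))\frac{A-B}{\min\{\Lambda,D\}}.$$

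*Proof:* Let $t=t^*$. There are at most $\sum_{i\le\lambda t}\binom ti\le(e/\lambda)^{\lambda t}$ noiseless outputs. The success probability is at most their number divided by $\binom nd\ge(n/d)^d$. Hence $A-B\le\rho t(\Lambda+1)+\log2$, which settles the case $\Lambda\le D$.

Suppose $D<\Lambda$. Given $S$, the variable $Z=\log(P_{M_S}/P_\emptyset)(\hat Y)$ is a sum of at most $\lambda t$ independent terms $\pm L$, each of mean $D$. For any $\tau$, the success probability is at most $\Pr[Z>\tau]+e^\tau/\binom nd$. Take $\tau=\lambda tD+2L\sqrt{\lambda t}$. Chebyshev's inequality bounds the first term by $1/4$, so
$$A-B\le\rho tD+2L\sqrt{\rho t}+\log4.$$
Since $L^2/D=O(1+D)=o(A-B)$, the last two terms are $o(\rho tD+A-B)$. ∎

### B. Noise bounded away from zero

Here implied constants may depend on the lower bound for $q$. Let $Z$ equal $L$ with probability $1-q$ and $-L$ otherwise, so that $\beta(s)=\mathbb Ee^{-sZ}$. Under the law tilted by $e^{-sZ}$, the mean of $Z$ is $\phi_0'(s)$. Its variance is $-\phi_0''(s)\le L^2$, and this is $\Theta(L^2)$ for $|s|\le1$.

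We have $\phi_0(0)=0$, $\phi_0'(0)=D$ and $\phi_0'(1/2)=0$. Hence $D=\Theta(L^2)$, $|\phi_0|=O(L^2)$ on $[-1,1]$, and on $(0,1/2]$,
$$\phi_0(s)=\Theta(sL^2),\qquad sD(1-O(s))\le\phi_0(s)\le sD.$$
It follows that $\phi=\phi_0-\log(1+\lambda(e^{\phi_0}-1))=(1-O(\lambda))\phi_0$, uniformly in $s$. Since $s/\phi(s)\ge1/D$, $D=O(1)$ and $\Lambda\to\infty$, we obtain
$$W\sim W_0=\Theta((A+E)/L^2)\to\infty.$$

*Upper bound.* The denominator of (4) is $\phi_0(s)-O(s\lambda L^2)=(1-O(\lambda))\phi_0(s)$. Theorem 3, proved independently in Appendix C, gives $\rho t^*\le(1+o(1))W_0$.

*Lower bound.* If $E=o(A)$, then $W_0\ge A/D$ and the choice $s=\sqrt{E/A}$ show that $W_0\sim A/D\sim(A-B)/D$. Lemma 2 applies.

Otherwise assume $A=O(E)$, and suppose $\rho t^*\le(1-\eta)W_0$ for a fixed $\eta\in(0,1)$. With $w=\lfloor(1-\eta)W_0\rfloor$,
$$w\phi_0(s)\le sA+(1-s)E-\eta E/2\qquad(0\le s\le1/2). \tag{9}$$
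Let $s$ maximize $w\phi_0(s)-s(A-E)$ on $[0,1/2]$, and put $\zeta=w\phi_0'(s)$. We apply Theorem 1 with $k=v=0$ and $\theta=e^\zeta$, so that $N=b=1$.

Let $Z_w$ be a sum of $w$ independent tilted copies of $Z$. By a change of measure and Chebyshev's inequality,
$$H=\beta(s)^w\,\mathbb E\min\{e^{sZ_w},e^{\zeta-(1-s)Z_w}\}\ge\tfrac12\exp\big(s\zeta-w\phi_0(s)-L\sqrt{2w}\big).$$
Here $L\sqrt w=O(\sqrt E)=o(E)$.

If $s<1/2$, then $\zeta\le A-E$ and $s\zeta=s(A-E)$. By (9), $\log H\ge-E+\eta E/3$, and so $x\ge e^{\eta E/3}$. If $s=1/2$, then $\zeta=0$, $A\le E$ and $x=nH$, and (9) gives $\log H\ge-(A+E)/2+\eta E/3$.

In both cases $x$, $dH$ and $dHx$ are at least $\varepsilon e^{\eta E/3}$. This contradicts (1), because $\log(e/\varepsilon)\le1+E$ and $E\to\infty$. This proves Theorem 2 in this case, and also Corollary 1.

### C. Vanishing noise: the form of $W$

From now on $q\to0$, so $\mu\to\infty$. For $0<s\le1/2$ we have $e^{-sL}\le\beta(s)\le2e^{-sL}$. Thus
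$$\min\{\Lambda,sL\}-\log3\le\phi(s)\le\min\{\Lambda,sL\}.$$
Replace $\phi$ in (2) by this upper bound. The bracket is then non-increasing for $s\le\mu/L$, and for $\mu/L\le s\le1/2$ the upper bound equals $\mu$. So the infimum in (2) is asymptotic to
$$\min_{\mu/L\le s\le1/2}\ \big[(1-s)E/\mu+A\max\{s/\mu,1/\Gamma\}\big].$$
This function decreases up to $s=\min\{1/2,\mu/\min\{L,\Gamma\}\}$ and has slope $(A-E)/\mu$ afterwards. Its minimum is the quantity $V$ in (3). Hence $W\sim W_1$, and below we write $W$ for $W_1$.

The number $V$ is also the maximum of $y+z+k$ over nonnegative reals satisfying
$$\mu y\le E,\qquad\Gamma k\le A,\qquad2\mu y+Lz+\Gamma k\le A+E. \tag{10}$$
To see this, spend the budget $A+E$ on the cheapest variables first, noting that $L\ge2\mu$. If $\Gamma\le2\mu$, a maximizer is $(E/(2\mu),0,A/\Gamma)$. Otherwise take $2\mu y=E+\min\{A,E\}$, and spend the remaining $(A-E)^+$ on the cheaper of $z$ and $k$.

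Since $B\le\min\{A,E,\Gamma\}$, this maximizer $(y^*,z^*,k^*)$ satisfies
$$2\mu y^*+Lz^*+\Gamma k^*=A+E,\qquad\max\{E/2,\,B-2\mu\}\le\mu y^*\le E. \tag{11}$$
The points $(E/(2\mu),0,A/\Gamma)$ and $(0,A/L,0)$ are always feasible. Therefore
$$\frac A\Gamma+\frac E{2\mu}\le W,\qquad\frac{A-B}{\min\{\Lambda,L\}}\le W,\qquad\max\{E,A-B\}\le2\mu W. \tag{12}$$

### D. Vanishing noise: the lower bound

Suppose $\rho t^*\le(1-\eta)W$ for a fixed $\eta\in(0,1/2]$. If $W=(A-B)/\Lambda$ or $E=o(\mu W)$, then (3) gives $W\le(1+o(1))(A-B)/\min\{\Lambda,L\}$, contradicting Lemma 2. We may thus assume that $W=V$ and, after decreasing $\eta$, that $E\ge4\eta\mu W$.

Pad the scheme to length $t=\lfloor(1-\eta)W/\rho\rfloor$, and put
$$w=\lfloor\rho t\rfloor,\quad k=\lfloor(k^*-\eta W/4)^+\rfloor,\quad z=\lfloor z^*\rfloor,\quad y=w-k-z,\quad\theta=e^{Lz}.$$
Since $y^*\ge2\eta W$, we have $1\le y\le y^*-3\eta W/4+2$ for large $n$. Also $N\le\rho^{-k}(1+\rho)^t\le e^{\Gamma k+W}$. If $k=0$ then $N=1$, and otherwise $\Gamma k\le A-\eta W\Gamma/4$. In both cases $N=o(n)$.

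*Case $\mu=L/2$.* Take $v=0$ and $u=y+z$ in Theorem 1. Then $b=1$, and the term $i=\lceil y/2\rceil$ of $h$ gives $H\ge2^{-w}e^{-\mu(y+1)}$.

*Case $\mu=\Lambda<L/2$.* Here $q<\lambda^2$, so (b) holds. Hence $t=o(n)$ and $\log(1/\delta)=o(\mu)$. Take $v=y$ and $u=z$. The term $i=0$ gives $h(u,\theta)\ge2^{-w}$, and
$$\log\frac1\pi\le y\log\frac{9W}{\delta\lambda y}\le\mu y+y\log\frac9\delta+W.$$
By (12), $\log b=o(\mu W)$.

Put $\omega=\eta\mu W/3$. In both cases $\log H\ge-\mu y-o(\mu W)\ge-\mu y^*+2\omega$. By (11), $\log x\ge\mu y^*-E+\omega$. Using (11) again and $B-E=\log\varepsilon$, we get
$$dH\ge\varepsilon e^{2\omega},\qquad x\ge\varepsilon e^{\omega-2\mu},\qquad dHx\ge\varepsilon e^{3\omega}.$$
This contradicts (1), since $2\mu+\log(Cb\log(e/\varepsilon))=o(\omega)$.

### E. Vanishing noise: the upper bound

Fix $\eta>0$, and put $w=\lceil(1+\eta)W\rceil$ and $\sigma=W\sqrt\mu$. Draw a block design for $n'=n+\lfloor n/d\rfloor\le2n$ devices, with $S$ uniform among the $d$-subsets of $[n']$.

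*An unlikely event.* Consider $X\subseteq S$ and $X'\subseteq[n']\setminus S$ of equal size $\ell\ge1$. Put $T=S\setminus X$ and $\Delta=\log(d/\ell)$. Reveal the signatures of $T$, then those of $X$, then those of $X'$, one slot choice at a time. Label the choices as follows.

- A choice of $X$ is *hidden* if its slot is already used. Otherwise it is *flipped* if the noise flips that slot. Let $a_1,f_1$ count these two labels.
- A choice of $X'$ is *hidden* if its slot is used by $T$ or by an earlier member of $X'$. Otherwise it is *shared* if the slot lies in $M_X$. Failing both, it is *flipped* if the noise flips that slot. Let $a_0,c,f_0$ count these three labels.

Given the past, a choice is hidden with probability at most $e^{-\Lambda}$ and shared with probability at most $\ell\rho=e^{-\Lambda-\Delta}$. It is flipped with probability at most $e^{-L}$, since its noise bit has not been examined before. So each of the at most $3^{\ell w}$ labellings of $X$ has probability at most $e^{-\Phi_1}$, and each of the at most $12^{\ell w}$ joint labellings has probability at most $e^{-\Phi_2}$, where
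$$\Phi_1=\mu(a_1+2f_1),\qquad\Phi_2=\Phi_1+\mu a_0+Lf_0+(\Lambda+\Delta)c.$$
Let $\mathcal E$ be the event that some $X$ violates the first of the following inequalities, or some pair $X,X'$ violates the second:
$$\Phi_1\le\ell(\Delta+\sigma)+\log\frac1\varepsilon,\qquad\Phi_2\le\ell(A-B+2\Delta+\sigma)+\log\frac1\varepsilon. \tag{13}$$
There are at most $e^{\ell(1+\Delta)}$ sets $X$ and $(2e^2)^\ell e^{\ell(A-B+2\Delta)}$ pairs. Since $\sigma/w\to\infty$,
$$\Pr[\mathcal E]\le2\varepsilon\sum_{\ell\ge1}(2e^2\,12^we^{-\sigma})^\ell=o(\varepsilon).$$

*Expurgation.* Let $k_0=\lceil(A+B+w+3)/\Gamma\rceil=A/\Gamma+o(W)$. The expected number of pairs of signatures sharing at least $k_0$ slots is at most $2n^22^w\rho^{k_0}\le\lfloor n/d\rfloor/4$. By Markov's inequality, some design has at most $\lfloor n/d\rfloor$ such pairs and has $\Pr[\mathcal E]=o(\varepsilon)$.

Delete $\lfloor n/d\rfloor$ signatures, including one from each such pair. Conditioning $S$ to lie among the remaining $n$ devices multiplies probabilities by at most
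$$\binom{n'}d\Big/\binom nd\le\Big(1+\frac{n/d}{n-d}\Big)^d\le e^2.$$
So $\Pr[\mathcal E]\le\varepsilon$ for large $n$. It remains to show that minimum-distance decoding succeeds outside $\mathcal E$.

*No competitor exists.* Suppose that (13) holds and that $M_{T\cup X'}$ is at least as close to $\hat Y$ as $M_S$ is. These two sets differ in $2\ell w-a_1-a_0-2c$ slots. At least half of those slots are flipped, and the number flipped is at most $f_1+f_0$. Hence
$$y+z+k\ge w,\qquad\text{where}\quad y=\frac{a_1+2f_1+a_0}{2\ell},\quad z=\frac{f_0}\ell,\quad k=\frac c\ell. \tag{14}$$
Since $a_0+f_0+c\le\ell w$, (14) implies $a_0\le a_1+2f_1$. Now (13) gives
$$\mu y\le\Delta+\frac{\log(1/\varepsilon)}\ell+\sigma,\qquad2\mu y+Lz+(\Lambda+\Delta)k\le A-B+2\Delta+\frac{\log(1/\varepsilon)}\ell+\sigma. \tag{15}$$
The right-hand sides are at most $E+\sigma$ and $A+E+\sigma$.

We show that $y+z+k\le W+o(W)$, uniformly in $\ell$, which contradicts (14). All coefficients in (10) are at least $\mu$. So a point that violates (10) by $o(\mu W)$ becomes feasible when each coordinate is reduced by $o(W)$ and truncated at zero.

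1. *$\ell<\mu$ and $k\le k_0$.* Here $(\Lambda+\Delta)k\ge\Gamma k-w\log\mu=\Gamma k-o(\mu W)$ and $k\le A/\Gamma+o(W)$. So $(y,z,k)$ is within $o(W)$ of a feasible point of (10).

2. *$\ell<\mu$ and $k>k_0$.* Expurgation forces $\ell\ge2$. Then (15) gives
$$2\mu y+Lz+\Gamma(k-A/\Gamma)\le B+\tfrac12\log(1/\varepsilon)+o(\mu W).$$
The three terms on the left are nonnegative, with coefficients at least $\min\{2\mu,\Gamma\}\ge\mu$. Since $B\le\Gamma$, we get $y+z+k\le A/\Gamma+E/(2\mu)+1+o(W)$, and (12) applies.

3. *$\ell\ge\mu$ and $\Delta\le\mu\sqrt W$.* By (12), $\ell^{-1}\log(1/\varepsilon)\le2W$. So (15) gives $y=o(W)$ and $z+k\le(A-B)/\min\{L,\Lambda\}+o(W)$, and (12) applies.

4. *$\ell\ge\mu$ and $\Delta>\mu\sqrt W$.* By (12) and (15), $k\le2+O(\mu W)/\Delta=o(W)$. Also $(y,z,0)$ is within $o(W)$ of a feasible point of (10).

Thus $t^*\le w\lceil1/\rho\rceil$ for large $n$. Since $\eta$ is arbitrary, Theorem 2 follows. ∎

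### F. Proof of Corollary 2

Since $L\sim\log(1/q)$, we may replace $\log(1/q)$ by $L$ in $W_2$. For fixed $\varepsilon$ we have $E=B+O(1)$. As $B\le\Gamma$, (3) gives
$$V=B/\mu+(A-B)/\min\{L,\Gamma\}+O(1).$$
The quantity $B/\mu+(A-B)/L$ is the larger of the last two terms of $W_2$. Hence
$$W_1=\max\{W_2,\ B/\mu+(A-B)/\Gamma\}+O(1).$$
Each of $B/\mu$ and $(A-B)/\Gamma$ is at most $W_2$, and their product is at most $(A-B)/\mu\le2W_2$. Their sum is therefore at most $W_2+\sqrt{2W_2}$. So $W_1\sim W_2$, and Theorem 2 applies. ∎

## APPENDIX C
## THE PROOF OF THEOREM 3

Put $r=s/(1-s)\le1$, $f(1)=e^{(1-s)L}$ and $f(0)=e^{-(1-s)L}$. By symmetry take $S=[d]$. Let $Y_{j,i}$ be the bit received in the slot of device $j$ in block $i$.

An error requires an inactive device to score at least as high as an active one. We use the union bound over active devices, and then Jensen's inequality conditional on $Y_{1,1},\dots,Y_{1,w}$. Since the blocks are independent,
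$$\Pr[\mathrm{err}]\le d\,\mathbb E\Big(\sum_{j>d}\prod_{i=1}^w\frac{f(Y_{j,i})}{f(Y_{1,i})}\Big)^r\le dn^r\left[\mathbb E\Big(\frac{\mathbb E[f(Y')\mid Y]}{f(Y)}\Big)^r\right]^w,$$
where $Y=Y_{1,1}$ and $Y'=Y_{d+1,1}$.

The bit $Y$ is independent of all slot choices. The mean of $f$ is $\beta(s-1)$ in a slot used by an active device, and $\beta(s)\le\beta(s-1)$ in any other slot. Let $m=\lceil1/\rho\rceil$. Device $d+1$ chooses a slot used by an active device with probability at most $\lambda$. It chooses the slot of device $1$ with probability $1/m$. Thus
$$\mathbb E[f(Y')\mid Y]\le c+\frac{f(Y)-\mathbb Ef(Y)}m,\qquad c=(1-\lambda)\beta(s)+\lambda\beta(s-1).$$
By concavity of the $r$-th power, the bracket is at most
$$c^r\,\mathbb E[f(Y)^{-r}]+\frac{rc^{r-1}}m\,\mathrm{Cov}\big(f(Y),f(Y)^{-r}\big).$$
The covariance is nonpositive, and $\mathbb E[f(Y)^{-r}]=\beta(s)$. Hence $\Pr[\mathrm{err}]\le dn^r(c^r\beta(s))^w$. Taking logarithms and multiplying by $1-s$ shows that this is at most $\varepsilon$ under (4). ∎
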